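\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,enumitem,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\aname}{\textsf{FedDRO}}
\newcommand{\nm}[1]{{|\!|\!|}#1{|\!|\!|}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\bf \aname{} Revisited: A Short Convergence Proof\\ and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\aname{} is a federated algorithm of Khanduri et al.\ for minimizing $h+f\circ g$, where $h$ and $g$ are averages over $K$ clients. Their main theorem asserts that $T$ steps, with batch size $b$ and $I$ local updates per round, give an expected squared gradient of order $(bKT)^{-1/2}+bK(I-1)^2/T$. We give a short analysis consisting of three estimates and one telescoping sum. The theorem cannot be proved verbatim, because a two-client example shows that it is false: model averaging adds noise to the estimate of $g$, and the original proof omits this noise. For the unchanged algorithm, we prove the asserted bound plus a term of order $(I-1)/\sqrt{bKT}$, whose dependence on $I$ and $T$ is sharp. The same proof gives the asserted bound with no extra term if each client spreads its move to the average over $I$ steps. This needs no additional samples or communication. After a normalization of $g$, it keeps the original parameters, threshold and constants, and so restores $\cO(\epsilon^{-3/2})$ communication complexity with linear speedup.
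\end{abstract}

\section{Introduction}
In compositional optimization (CO), an expectation appears inside a nonlinear function:
\[
\min_{x\in\R^d} f\big(\E_\zeta[g(x;\zeta)]\big).
\]
Several formulations of distributionally robust optimization (DRO) have this form. Substituting a sample for the expectation biases the gradient, so algorithms for CO maintain a running estimate of the inner value \cite{wang,chen}. Khanduri et al.\ \cite{feddro} brought this approach to federated learning with \aname. Its clients share the low-dimensional inner estimate at every step, and average their models once every $I$ steps. The main result, \cite[Theorem 5.1]{feddro}, asserts that this converges at the rate of ordinary federated averaging. Its proof passes through four lemmas, an intermediate theorem and thirteen auxiliary terms. Any analysis has to deal with three effects.

\smallskip\noindent
{\bf [C1]:} The local models drift apart between communication rounds.\\
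{\bf [C2]:} One batch supplies both the inner estimate and the Jacobian, so the two are correlated.\\
{\bf [C3]:} Every movement of a local model adds noise to the inner estimate. This includes the movement caused by averaging.

\begin{mdframed}
\centering\em Is there a short argument that accounts for {\bf [C1]--[C3]}, and what bound does it give?
\end{mdframed}

Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a {\bf short convergence proof} (Theorem \ref{thm:main}) under the assumptions of \cite{feddro}. It uses one lemma for each effect and imports no result from \cite{feddro}.
\begin{itemize}[leftmargin=*]
\item For {\bf [C1]}, an induction on unsquared $L^2$ norms bounds the disagreement between clients uniformly in time. This replaces the double sums in the original drift analysis.
\item For {\bf [C2]}, one application of Cauchy--Schwarz bounds the bias, with no independence needed.
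\item For {\bf [C3]}, we reuse the bound from {\bf [C1]}. This removes a second expansion of the local gradients, along with one of the three conditions in the original threshold on $T$.
\end{itemize}
\item We show that {\bf the theorem as printed is false} (Theorem \ref{thm:no}). With the recommended number of local updates, the error can be of order $T^{-1/4}$ instead of $T^{-1/2}$. Our bound for the unchanged algorithm has one additional term, which matches this example.
\item We recover {\bf the asserted bound, constants included}, by changing one line of the algorithm (Corollary \ref{cor:claim}). The constants require a choice of units for $g$, which is also necessary (Remark \ref{rem:scale}).
\end{itemize}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $r_+=\max\{r,0\}$. A bar denotes an average over clients. For a family $X=(X_k)_{k=1}^K$ of random vectors, let
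\[
\nm{X}^2\coloneqq\frac1K\sum_{k=1}^K\E\|X_k\|^2 .
\]
A single random vector is treated as a constant family. This is a Hilbert norm, and $\nm{X-Y}^2=\nm{X-\bar X}^2+\nm{\bar X-Y}^2$ whenever $Y$ does not depend on $k$. Statement numbers in \cite{feddro} refer to its November 2023 version.

\section{Problem}
Client $k\in\{1,\dots,K\}$ can sample $h_k(x)=\E_\xi[h_k(x;\xi)]\in\R$ and $g_k(x)=\E_\zeta[g_k(x;\zeta)]\in\R^{d_g}$ from its own distributions. All clients know $f:\R^{d_g}\to\R$. The objective is
\begin{equation}\label{eq:prob}
\Phi(x)\coloneqq h(x)+f(g(x)),\qquad h\coloneqq\frac1K\sum_k h_k,\qquad g\coloneqq\frac1K\sum_k g_k,
\end{equation}
with $\Phi^*\coloneqq\inf\Phi>-\infty$. For example, KL-regularized DRO with loss $\ell$ has $h=0$, $f=\log$ and $g_k(x;\zeta)=\exp(\ell(x;\zeta)/\lambda)$. We seek an \emph{$\epsilon$-stationary point}, meaning a random $x$ with $\E\|\nabla\Phi(x)\|^2\le\epsilon$.

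\paragraph{Related work.}
The closest arguments are those of \cite{feddro} and the centralized analysis of Chen, Sun and Yin \cite{chen}. We know of no other proof or correction of the theorem considered here. Table \ref{tab} compares the bounds, and Appendix \ref{app:related} identifies the ideas that we borrow.

\begin{table}[ht]
\centering\small
\caption{Order of $\E\|\nabla\Phi\|^2$ with $N=bK$ and step-size $\sqrt{N/T}$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
\bf Algorithm & \bf Result & \bf Bound\\
\midrule
\aname & asserted in \cite{feddro} & $1/\sqrt{NT}+N(I-1)^2/T$\\
\aname & lower bound for $N=2$, Theorem \ref{thm:no} & $I/\sqrt{T}$\\
\aname & upper bound, Corollary \ref{cor:claim} & $I/\sqrt{NT}+N(I-1)^2/T$\\
with gradual averaging & upper bound, Corollary \ref{cor:claim} & $1/\sqrt{NT}+N(I-1)^2/T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
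We use the assumptions of \cite{feddro}. They hold for all $k$ and all $x,x'\in\R^d$. The sample functions are differentiable, and $\nabla g_k\in\R^{d\times d_g}$.

\begin{assump}[Lipschitzness]\label{a1}
The maps $\nabla f$, $\nabla h_k$, $\nabla g_k$ and $f$ are Lipschitz with positive constants $L_f$, $L_h$, $L_g$ and $B_f$. Also, $\E\|g_k(x;\zeta)-g_k(x';\zeta)\|^2\le B_g^2\|x-x'\|^2$ with $B_g>0$.
\end{assump}

\begin{assump}[Unbiasedness and Bounded Variance]\label{a2}
The samples $\nabla h_k(x;\xi)$, $\nabla g_k(x;\zeta)$ and $g_k(x;\zeta)$ are unbiased, and
\begin{gather*}
\E\|\nabla h_k(x;\xi)-\nabla h_k(x)\|^2\le\sigma_h^2,\\
\E\|\nabla g_k(x;\zeta)-\nabla g_k(x)\|_F^2\le\sigma_g^2,\qquad
\E\|g_k(x;\zeta)-g_k(x)\|^2\le\sigma_g^2 .
\end{gather*}
\end{assump}

\begin{assump}[Bounded Heterogeneity]\label{a3}
$\|\nabla h_k(x)-\nabla h(x)\|\le\Delta_h$ and $\|\nabla g_k(x)-\nabla g(x)\|\le\Delta_g$.
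\end{assump}

We read the Jacobian variance in the Frobenius norm so that averaging $b$ samples divides it by $b$, as is used in \cite[Lemma F.3]{feddro}. That paper also lists the identity $\E[\nabla g_k(x;\zeta)\nabla f(y)]=\nabla g_k(x)\nabla f(y)$. It is automatic for fixed $y$, but is applied there to a $y$ that depends on $\zeta$. We do not need this stronger reading. Throughout, let
\[
L\coloneqq L_h+B_fL_g,\qquad L_\Phi\coloneqq L+B_g^2L_f,\qquad \sigma\coloneqq\sigma_h+B_f\sigma_g,\qquad\Delta\coloneqq\Delta_h+B_f\Delta_g .
\]

\begin{lem}[Consequences of Lipschitzness]\label{lem:lip}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $q\in\R^d$ we have $\E\|\nabla g_k(x;\zeta)^\top q\|^2\le B_g^2\|q\|^2$. In particular, $\|\nabla g_k(x)\|\le B_g$.
\item The map $A(x_1,\dots,x_K)\coloneqq\frac1K\sum_k\big[\nabla h_k(x_k)+\nabla g_k(x_k)\nabla f\big(\frac1K\sum_l g_l(x_l)\big)\big]$ satisfies
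\[
\|A(x_1,\dots,x_K)-A(x'_1,\dots,x'_K)\|\le\frac{L_\Phi}K\sum_k\|x_k-x_k'\|.
\]
In particular, $\nabla\Phi(x)=A(x,\dots,x)$ is $L_\Phi$-Lipschitz.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), apply Fatou's lemma to the difference quotients in direction $q$, and then Jensen's inequality. For (ii), change the arguments of $\nabla h_k$, $\nabla g_k$ and $\nabla f$ in turn. Since $\|\nabla f\|\le B_f$, these changes cost at most $L_h$, $B_fL_g$ and $B_g^2L_f$ times $\frac1K\sum_k\|x_k-x'_k\|$.
\end{proof}

\section{Federated non-convex CO algorithms}
We first describe \aname{} and show why its stated guarantee needs correcting. We then give a variant that achieves that guarantee.

\subsection{\aname{} and the asserted bound}
Let $N\coloneqq bK$. At step $t$, client $k$ draws $b$ i.i.d.\ samples $\xi^t_{k,i}$ and $b$ i.i.d.\ samples $\zeta^t_{k,i}$, independently of other clients and steps. The initial values $x_k^0=\bar x^0$ and $\bar y^0$ are given. The shared inner estimate (for $t\ge1$) and the local directions (for $t\ge0$) are
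\begin{align}
\bar y^t&=(1-\beta)\bar y^{t-1}+\frac1N\sum_{k,i}\big[g_k(x_k^t;\zeta^t_{k,i})-(1-\beta)g_k(x_k^{t-1};\zeta^t_{k,i})\big],\label{eq:y}\\
v_k^t&=\frac1b\sum_i\big[\nabla h_k(x_k^t;\xi^t_{k,i})+\nabla g_k(x_k^t;\zeta^t_{k,i})\nabla f(\bar y^t)\big].\label{eq:v}
\end{align}
\aname{} \cite[Algorithm 2]{feddro} sets $x_k^{t+1}=x_k^t-\eta v_k^t$, and replaces these points by their average when $I$ divides $t+1$. It returns $\bar x^{a(T)}$, where $a(T)$ is uniform on $\{1,\dots,T\}$. The prescribed parameters are
\begin{equation}\label{eq:par}
\eta=\sqrt{N/T},\qquad \beta=c_\beta\eta\in(0,1),\qquad c_\beta\coloneqq4B_g^4L_f^2 .
\end{equation}
The prescribed horizon is $T\ge T_{\rm th}$, where
\[
T_{\rm th}\coloneqq\max\bigg\{\frac{4(L_\Phi N+8B_g^2)^2}{N},\ \frac{96^2B_g^4(L_h^2+B_f^2L_g^2)^2}{N(L_h^2+2B_f^2L_g^2+c_\beta)^2},\ 216(L_h^2+B_f^2L_g^2)I^2N\bigg\}.
\]
Put $S\coloneqq\sigma_h^2+B_f^2\sigma_g^2$, $Q\coloneqq\Delta_h^2+B_f^2\Delta_g^2$ and $\bar L\coloneqq10L_h^2+20B_f^2L_g^2+40B_g^4L_f^2$.\footnote{The factor $20$ is missing where \cite{feddro} defines $\bar L_{f,g}$. It is present in the expression from Theorem F.6 that this symbol abbreviates.} The assertion of \cite[Theorem F.1]{feddro} is that $\E\|\nabla\Phi(\bar x^{a(T)})\|^2\le\mathcal B$, where
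\begin{equation}\label{eq:B}
\begin{split}
\mathcal B\coloneqq{}&\frac{2\big[\Phi(\bar x^0)-\Phi^*+\|\bar y^0-g(\bar x^0)\|^2\big]}{\sqrt{NT}}+\frac{N(I-1)^2}{T}\,\bar L\Big(\frac{2S}b+6Q\Big)\\
&+\frac{(4L_\Phi+8B_g^2)S+4c_\beta^2\sigma_g^2+96B_g^2Q}{\sqrt{NT}} .
\end{split}
\end{equation}
Their Theorem 5.1 is the weaker form obtained by using $1/b\le1$ and replacing the rates in the last two terms by their maximum. Both forms fail.

\begin{theorem}[\aname: Lower Bound]\label{thm:no}
Let $K=2$, $b=1$, $I\ge2$ and $T\ge2^{17}I^2$. There is an instance of \eqref{eq:prob} that satisfies Assumptions \ref{a1}--\ref{a3}, with $B_g=\sigma_g=2$ and every other constant equal to $1$, and has the following property. Started at a minimizer with $\bar y^0=g(\bar x^0)$ and run with parameters \eqref{eq:par}, \aname{} satisfies
\[
\E\|\nabla\Phi(\bar x^{a(T)})\|^2\ge2^{-33}\,\frac I{\sqrt T}.
\]
\end{theorem}

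The proof is in Appendix \ref{app:no}. For these instances, $T_{\rm th}=\max\{3872,864I^2\}\le T$, and $\mathcal B\le C(T^{-1/2}+I^2/T)$ with an absolute constant $C$. Take $T=8I^4$, which is the choice $I=T^{1/4}/N^{3/4}$ recommended in \cite{feddro}. Then $\mathcal B=\cO(T^{-1/2})$, while the error is $\Omega(T^{-1/4})$. Fixing a large $I$ and letting $T\to\infty$ also violates the bound. Thus neither larger constants nor a larger threshold can repair it.

The faulty step is (g) in the proof of \cite[Lemma F.4]{feddro}, which substitutes $x_k^{t+1}-x_k^t=-\eta v_k^t$. This identity fails at an averaging step, where a client can move a distance of order $\eta I$. The variance of \eqref{eq:y} grows with the square of the distance moved. One such jump therefore contributes about $I$ times as much variance as all the other steps of its round together.

\subsection{\aname{} with gradual averaging}
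Dividing the jump into $m$ equal parts divides the sum of their squared lengths by $m$. Algorithm \ref{alg} does this for any integer $1\le m\le I$. \emph{For $m=1$ it is exactly \aname.} Every $m$ uses the same number of samples and messages, and each client stores one additional vector.

\begin{algorithm}[ht]
\caption{\aname{} with averaging in $m$ parts}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\eta$, $\beta$, $b$, $I$, $m$, $\bar x^0$, $\bar y^0$. Set $x_k^0=\bar x^0$ and $c_k^0=0$.
\For{$t=0$ to $T-1$, at every client $k$}
\State If $t\ge1$, obtain $\bar y^t$ from \eqref{eq:y} through the server.
\State Compute $v_k^t$ from \eqref{eq:v} and set $\tilde x_k=x_k^t-\eta v_k^t$.
\State Write $t+1=sI+j$ with $0\le j<I$.
\State If $j=0$, share the models and store $c_k^s=\frac1K\sum_l\tilde x_l-\tilde x_k$.
\State Set $x_k^{t+1}=\tilde x_k+c_k^s/m$ if $j<m$, and $x_k^{t+1}=\tilde x_k$ otherwise.
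\EndFor
\State {\bf Return:} $\bar x^{a(T)}$ with $a(T)$ uniform on $\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\section{Main result: Convergence of \aname}
One theorem covers the original algorithm and its variant. It is proved in Appendix \ref{app:main}.

\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and put $U\coloneqq\frac{10}9(\sigma/\sqrt b+\Delta)$. Suppose that $\eta>0$ satisfies
\[
\beta=c_\beta\eta\le1,\qquad \eta\Big(L_\Phi+\frac1{2N}\Big)\le\frac12,\qquad \eta L(I-1)\le\frac1{10}.
\]
Then, for all $T\ge1$ and $1\le m\le I$, Algorithm \ref{alg} satisfies
\begin{align*}
\frac1T\sum_{t=0}^{T}\E\|\nabla\Phi(\bar x^t)\|^2\le{}&\underbrace{\frac{2[\Phi(\bar x^0)-\Phi^*]+\|\bar y^0-g(\bar x^0)\|^2/(2B_g^2)}{\eta T}}_{\text{Initialization}}+\underbrace{3L_\Phi^2\eta^2(I-1)^2U^2}_{\text{Drift}}\\
&+\underbrace{\frac\eta N\Big[\Big(2L_\Phi+\frac1N\Big)\sigma^2+\frac{c_\beta^2\sigma_g^2}{2B_g^2}\Big]}_{\text{Variance}}+\underbrace{\frac\eta{2N}\Big(3+\frac Im\Big)U^2}_{\text{Local movement}} .
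\end{align*}
\end{theorem}

The left side is at least $\E\|\nabla\Phi(\bar x^{a(T)})\|^2$. The following consequences are checked in Appendix \ref{app:cor}.

\begin{cor}[The Asserted Bound]\label{cor:claim}
Let Assumptions \ref{a1}--\ref{a3} hold with $B_g\ge1$. With parameters \eqref{eq:par} and $T\ge T_{\rm th}$,
\[
\E\|\nabla\Phi(\bar x^{a(T)})\|^2\le\mathcal B+\Big(\frac Im-1\Big)\frac{U^2}{2\sqrt{NT}} .
\]
\end{cor}

For $m=I$ this is the bound asserted in \cite{feddro}. For the original algorithm, $m=1$, Theorem \ref{thm:no} shows that the additional term has the correct order in $I$ and $T$.

\begin{rem}[The normalization $B_g\ge1$]\label{rem:scale}
Replacing $(g_k,f,\bar y^0)$ by $(\lambda g_k,f(\cdot/\lambda),\lambda\bar y^0)$ multiplies $B_g$ by $\lambda$ and leaves $\Phi$, $\beta$ and all $x_k^t$ unchanged. Thus $B_g\ge1$ is a choice of units. It is used implicitly in \cite[Lemma F.2]{feddro}, where $4B_g^2L_f^2$ becomes $4B_g^4L_f^2$.

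Some normalization is necessary for \eqref{eq:B}. Take one noiseless client with $I=1$, $h=0$, $g(x)=x$, $f(y)=\sqrt{1+y^2}$, $\bar x^0=0$ and $\bar y^0=1$. The error is positive and independent of $\lambda$. Yet $\mathcal B\to0$ as $\lambda$ and the variance and heterogeneity bounds tend to zero, and $T_{\rm th}$ does not increase. Theorem \ref{thm:main} itself holds for every $B_g>0$.
\end{rem}

\begin{cor}[Sample and Communication Complexities]\label{cor:comp}
In Corollary \ref{cor:claim}, take $m=I=\lceil T^{1/4}/N^{3/4}\rceil$. For any fixed $b$ and $K$ and all sufficiently small $\epsilon$, Algorithm \ref{alg} finds an $\epsilon$-stationary point with $\cO(K^{-1}\epsilon^{-2})$ samples per client. It shares the models $\cO(\epsilon^{-3/2})$ times and the inner estimate $\cO(N^{-1}\epsilon^{-2})$ times.
\end{cor}

\section{Conclusion and limitations}
The convergence of \aname{} follows from three short estimates and a telescoping sum. The original algorithm keeps its linear speedup for each fixed $I$, but its stated dependence on $I$ is incorrect. Gradual averaging restores the stated guarantee. Our lower bound concerns the prescribed parameters and two clients. We have not determined the best performance of the original algorithm under other parameter choices, and we have not tested the variant experimentally.

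\appendix
\section*{Appendix}

\section{Related work}\label{app:related}
\paragraph{Centralized CO.}
Wang, Fang and Liu \cite{wang} analyzed CO using a running estimate of the inner value. The estimator \eqref{eq:y} is that of \cite{chen}, a function-value analogue of STORM \cite{storm}. The one-step recursion in Lemma \ref{lem:track} is the calculation of \cite[Lemma 1]{chen}, averaged over clients. That paper has no local updates and assumes bounded second moments of the gradients. Telescoping a descent inequality and returning a random iterate is standard \cite{ghadimi}.

\paragraph{Distributed CO.}
We retain from \cite{feddro} the division into drift, tracking and descent. We also follow that paper in measuring the tracking error against $\frac1K\sum_kg_k(x_k^t)$, and in absorbing the squared step length into the descent inequality. Zhao and Liu \cite{zhao} study a distributed inner function with gossip at every step. Their Lemma 1 includes the consensus error in the tracking recursion, which is the effect in {\bf [C3]}. Guo and Yang \cite{guo} obtain $\cO(\epsilon^{-3/2})$ rounds, in our normalization, for KL-regularized group DRO. They use a different algorithm and assume bounded Lipschitz losses.

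\paragraph{Local updates.}
Following the average iterate and bounding deviations from it is the usual method for local SGD \cite{stich,yu}. Partial moves toward the average appear in \cite{hanzely}. Zero-sum corrections held fixed during a round appear in \cite{scaffold,kgt}, where they counteract heterogeneity. Algorithm \ref{alg} uses a similar device to limit the variance of \eqref{eq:y}.

\section{Proof of Theorem \ref{thm:no}}\label{app:no}
\begin{proof}
Here $\eta=\sqrt{2/T}$ and $\beta=64\eta$, so $\beta I\le1/4$.

\smallskip\noindent{\bf The instance.}
Write $x=(r,z)\in\R^2$, let $\zeta$ be a uniform random sign, and set
\[
h_1(x)=-z,\qquad h_2(x)=z,\qquad g_k(x;\zeta)=r+\zeta\psi(z).
\]
Let $f$ be the Huber function, with $f(0)=0$ and $f'(y)=\max\{-1,\min\{1,y\}\}$. Let
\[
\psi(z)=z-\frac\eta{2\pi}\sin\frac{2\pi z}\eta\quad\text{for }|z|\le\eta I,
\]
extended by its endpoint values. Then $\psi\in C^1$, $|\psi|\le\eta I\le1$ and $0\le\psi'\le2$. Also, $\psi(j\eta)=j\eta$ and $\psi'(j\eta)=0$ for integers $|j|\le I$. We have $g_k(x)=r$ and
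\[
\E|g_k(x;\zeta)-g_k(x';\zeta)|^2=(r-r')^2+(\psi(z)-\psi(z'))^2\le4\|x-x'\|^2,
\]
so the assumptions hold with the stated constants. The objective is $\Phi(x)=f(r)$. Start at $\bar x^0=0$ and $\bar y^0=0$.

\smallskip\noindent{\bf The dynamics.}
Let $j_t=t\bmod I$. By induction, $x_1^t=(r^t,\eta j_t)$ and $x_2^t=(r^t,-\eta j_t)$, where $r^{t+1}=r^t-\eta f'(\bar y^t)$. Indeed, $\psi'$ vanishes at these points, so every sampled Jacobian equals $(1,0)^\top$. In particular, correlation between the Jacobians and $\bar y^t$ plays no role in this example. By \eqref{eq:y}, the error $e^t=\bar y^t-r^t$ satisfies $e^0=0$ and
\[
e^t=(1-\beta)e^{t-1}+\kappa_t\varepsilon_t,\qquad \kappa_t=\eta\big[j_t-(1-\beta)j_{t-1}\big],\qquad\varepsilon_t=\tfrac12(\zeta_1^t-\zeta_2^t).
\]
The $\varepsilon_t$ are independent and centered, with variance $1/2$ and $|\varepsilon_t|\le1$. If $I\mid t$, then $\eta I/4\le|\kappa_t|\le\eta I$. Otherwise $|\kappa_t|\le2\eta$. Since $1-(1-\beta)^I\ge\beta I/2$, every realization satisfies
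\[
|e^t|\le\frac{2\eta}\beta+\frac{\eta I}{1-(1-\beta)^I}\le\frac{4\eta}\beta=\frac1{16}.
\]
If $|r^t|\le1/16$, then $|\bar y^t|\le1/8$, so $r^{t+1}=(1-\eta)r^t-\eta e^t$ and $|r^{t+1}|\le1/16$. This linear recursion therefore holds at all times, and $\|\nabla\Phi(\bar x^t)\|=|r^t|$. Solving the two recursions gives
\[
r^t=-\sum_{\ell=1}^{t-1}\phi_{t-\ell}\,\kappa_\ell\,\varepsilon_\ell,\qquad
\phi_n=\eta\sum_{i=0}^{n-1}(1-\eta)^{n-1-i}(1-\beta)^i\ge\eta n(1-\beta n).
\]

\smallskip\noindent{\bf The lower bound.}
Let $t\ge1/\beta$, and consider the multiples $\ell$ of $I$ with $\frac1{4\beta}\le t-\ell\le\frac1{2\beta}$. There are at least $\lfloor\frac1{4\beta I}\rfloor\ge\frac1{8\beta I}$ of them, and each has $\phi_{t-\ell}\ge\frac\eta{8\beta}=2^{-9}$. By independence,
\[
\E(r^t)^2\ge\frac12\cdot\frac1{8\beta I}\cdot2^{-18}\cdot\frac{\eta^2I^2}{16}=2^{-32}\eta I.
\]
Finally, $T=2/\eta^2\ge2/\beta$, so at least half of the indices $t\in\{1,\dots,T\}$ satisfy $t\ge1/\beta$.
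\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
The hypotheses of the theorem hold throughout this section. Let $\E_t$ denote expectation given all samples drawn before step $t$. These samples determine $x_k^t$ and $\bar y^{t-1}$. Define
\[
\delta_k^t=x_k^t-\bar x^t,\qquad \bar g^t=\frac1K\sum_kg_k(x_k^t),\qquad e^t=\bar y^t-\bar g^t,\qquad p^t=\nabla\Phi(\bar x^t).
\]
All iterates are square integrable, by induction from Assumptions \ref{a1} and \ref{a2}. The corrections $c_k^s$ sum to zero over $k$, so $\bar x^{t+1}=\bar x^t-\eta\bar v^t$. Sums $\sum_t$ run over $0\le t<T$.

\begin{lem}[{\bf Client Drift}]\label{lem:drift}
For all $t<T$ we have $\nm{\delta^t}\le\eta(I-1)U$. Moreover,
\[
\sum_t\nm{x^{t+1}-x^t}^2\le\eta^2\sum_t\nm{\bar v^t}^2+\Big(3+\frac Im\Big)\eta^2U^2T .
\]
\end{lem}
\begin{proof}
Put $u_k^t=v_k^t-\bar v^t$. Each correction is fully applied before the next is computed. Hence, for $t=sI+j$ with $0\le j<I$,
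\[
\delta^t=-\Big(1-\frac{j+1}m\Big)_{+}c^s-\eta\sum_{\ell=sI}^{t-1}u^\ell,
\qquad\text{where}\quad c^0=0,\quad c^s=\eta\sum_{\ell=(s-1)I}^{sI-1}u^\ell\ \ (s\ge1).
\]
We show by induction that $\nm{u^t}\le U$. If this holds before time $t$, then $\nm{c^s}\le\eta IU$. As $m\le I$, it follows that
\[
\nm{\delta^t}\le\eta(I-j-1)U+\eta jU=\eta(I-1)U .
\]
All clients use the same $w=\nabla f(\bar y^t)$, and $\|w\|\le B_f$. In $v_k^t$, replace the sampled derivatives by their means, then $x_k^t$ by $\bar x^t$, and then $(h_k,g_k)$ by $(h,g)$. The result does not depend on $k$, so
\[
\nm{u^t}\le\nm{v^t-\nabla h(\bar x^t)-\nabla g(\bar x^t)w}\le\frac\sigma{\sqrt b}+L\nm{\delta^t}+\Delta\le\frac9{10}U+\frac1{10}U=U .
\]
This completes the induction.

Next, $\nm{x^{t+1}-x^t}^2=\eta^2\nm{\bar v^t}^2+\nm{\delta^{t+1}-\delta^t}^2$. At most $mT/I$ steps apply a correction $c^s$ with $s\ge1$. At those steps $\nm{\delta^{t+1}-\delta^t}\le\eta U(1+I/m)$, and at all others it is at most $\eta U$. The second claim follows from $1+\frac mI[(1+\frac Im)^2-1]=3+\frac Im$.
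\end{proof}

\begin{lem}[{\bf Descent Direction}]\label{lem:dir}
For $0\le\gamma\le1/2$,
\[
\nm{p^t}^2\le2\E\langle p^t,\bar v^t\rangle-\gamma\nm{\bar v^t}^2+3L_\Phi^2\nm{\delta^t}^2+2B_g^2L_f^2\nm{e^t}^2+\frac{2\gamma\sigma^2}N .
\]
\end{lem}
\begin{proof}
We drop the superscript $t$. Let $H$ and $J$ be the averages of the $N$ sampled derivatives of the $h_k$ and of the $g_k$, so that $\bar v=H+J\nabla f(\bar y)$. Set
\[
a=\E_t[H+J\nabla f(\bar g)],\qquad\omega=\nabla f(\bar y)-\nabla f(\bar g),\qquad W=B_gL_f\nm{e}.
\]
Then $B_g\nm\omega\le W$. Since $a=A(x_1,\dots,x_K)$, Lemma \ref{lem:lip}(ii) gives $\nm{p-a}\le L_\Phi\nm\delta$. The decomposition
\[
\bar v-a=(H-\E_tH)+(J-\E_tJ)\nabla f(\bar y)+(\E_tJ)\,\omega
\]
gives $\nm{\bar v-a}\le\sigma/\sqrt N+W$.

Let $\nu=\E_t\bar v$. The bias $q=\nu-a=\E_t[J\omega]$ is determined before step $t$, so Lemma \ref{lem:lip}(i) and convexity give $\nm{J^\top q}\le B_g\nm q$. Whatever the dependence between $J$ and $\omega$, we obtain
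\[
\nm q^2=\E\langle J^\top q,\omega\rangle\le B_g\nm q\,\nm\omega,\qquad\text{and hence}\qquad\nm q\le W .
\]
Finally, $\bar v-\nu$ is orthogonal to $p$, $\nu$ and $q$. Therefore
\begin{align*}
\nm p^2-2\E\langle p,\bar v\rangle+\gamma\nm{\bar v}^2
&\le\nm{p-\nu}^2+\gamma\nm{\bar v-\nu}^2\\
&\le3\nm{p-a}^2+\tfrac32\nm q^2+\gamma\big(\nm{\bar v-a}^2-\nm q^2\big)\\
&\le3L_\Phi^2\nm\delta^2+\big(\tfrac32+\gamma\big)W^2+2\gamma\sigma^2/N.\qedhere
\end{align*}
\end{proof}

\begin{lem}[{\bf Error in the Inner Estimate}]\label{lem:track}
\[
\beta\sum_t\nm{e^t}^2\le\|e^0\|^2+\frac1N\sum_t\big(B_g^2\nm{x^{t+1}-x^t}^2+\beta^2\sigma_g^2\big).
\]
\end{lem}
\begin{proof}
By \eqref{eq:y}, $e^{t+1}=(1-\beta)e^t+\frac1N\sum_{k,i}(Z_{k,i}-\E_{t+1}Z_{k,i})$, where, with $\zeta=\zeta_{k,i}^{t+1}$,
\[
Z_{k,i}=(1-\beta)\big[g_k(x_k^{t+1};\zeta)-g_k(x_k^t;\zeta)\big]+\beta g_k(x_k^{t+1};\zeta).
\]
Given the samples before step $t+1$, the vector $e^t$ is fixed and the $Z_{k,i}$ are independent. Their standard deviations are at most $(1-\beta)B_g\|x_k^{t+1}-x_k^t\|+\beta\sigma_g$. By Cauchy--Schwarz and $(1-\beta)^2+1\le2-\beta$,
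\[
\nm{e^{t+1}}^2\le(1-\beta)^2\nm{e^t}^2+\frac{2-\beta}N\big(B_g^2\nm{x^{t+1}-x^t}^2+\beta^2\sigma_g^2\big).
\]
Sum over $t<T-1$, use $1-(1-\beta)^2=\beta(2-\beta)$, and divide by $2-\beta\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Smoothness of $\Phi$ gives
\[
2\E\langle p^t,\bar v^t\rangle-\eta L_\Phi\nm{\bar v^t}^2\le\frac2\eta\E\big[\Phi(\bar x^t)-\Phi(\bar x^{t+1})\big].
\]
It also gives $\|p^T\|^2\le\frac2\eta[\Phi(\bar x^T)-\Phi^*]$, because $\Phi^*\le\Phi(\bar x^T-\eta p^T)$ and $\eta L_\Phi\le1$. Sum Lemma \ref{lem:dir} with $\gamma=\eta(L_\Phi+\frac1{2N})$, and use these two facts and the drift bound:
\begin{align*}
\sum_{t=0}^T\nm{p^t}^2\le{}&\frac{2[\Phi(\bar x^0)-\Phi^*]}\eta+3L_\Phi^2\eta^2(I-1)^2U^2T+\frac{2\gamma\sigma^2T}N\\
&+\Big[2B_g^2L_f^2\sum_t\nm{e^t}^2-\frac\eta{2N}\sum_t\nm{\bar v^t}^2\Big].
\end{align*}
Now $2B_g^2L_f^2=\beta/(2B_g^2\eta)$. When we insert Lemma \ref{lem:track} and then Lemma \ref{lem:drift}, the terms in $\bar v^t$ cancel. The bracket is thus at most
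\[
\frac{\|e^0\|^2}{2B_g^2\eta}+\frac{\eta T}{2N}\Big[\Big(3+\frac Im\Big)U^2+\frac{c_\beta^2\sigma_g^2}{B_g^2}\Big].
\]
Since $e^0=\bar y^0-g(\bar x^0)$, dividing by $T$ proves the theorem.
\end{proof}

\section{Proofs of Corollaries \ref{cor:claim} and \ref{cor:comp}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:claim}]
The first entry of $T_{\rm th}$ gives $\eta(L_\Phi+8B_g^2/N)\le1/2$. The third gives $(\eta LI)^2\le1/108$, since $L^2\le2(L_h^2+B_f^2L_g^2)$. So Theorem \ref{thm:main} applies, with $1/(\eta T)=\eta/N=1/\sqrt{NT}$ and $\eta^2=N/T$.

It remains to compare constants. Cauchy--Schwarz gives $\sigma^2\le2S$, $\Delta^2\le2Q$ and $L_\Phi^2\le(\frac1{10}+\frac1{20}+\frac1{40})\bar L=\frac7{40}\bar L$. For every $\theta>0$, Young's inequality gives $U^2\le\frac52[(1+\theta)S/b+(1+1/\theta)Q]$. The choices $\theta=1/3$ and $\theta=1/5$ yield, respectively,
\[
3L_\Phi^2U^2\le\frac78\bar L\Big(\frac{2S}b+6Q\Big),\qquad
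\Big(2L_\Phi+\frac1N\Big)\sigma^2+2U^2\le(4L_\Phi+8)S+30Q .
\]
Write $\frac12(3+I/m)=2+\frac12(I/m-1)$ and compare term by term with \eqref{eq:B}, using $B_g\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:comp}]
This choice of $I$ gives $N(I-1)^2/T\le1/\sqrt{NT}$. For large $T$ we also have $T\ge T_{\rm th}$ and $\beta<1$. The error is then $\cO(1/\sqrt{NT})$, so $T=\cO(N^{-1}\epsilon^{-2})$ steps suffice. Each client uses $\cO(bT)$ samples. The inner estimate is shared at most $T$ times, and the models at most $T/I\le(NT)^{3/4}$ times.
\end{proof}

\end{document}
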